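\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\set}[1]{\mathcal{#1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Decay of the Information Rate Function and the Universality, up to $o(\sqrt n)$ Bits, of Optimal Codes for the Binary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic decay of the information rate function restricts the composition of a code that attains the normal approximation. We show that the way this function decays also governs on which other channels the code is optimal. Consider two channels of equal capacity, each a finite mixture of binary symmetric channels with crossover probabilities in $(0,1/2)$. Suppose that the rate function of the second exceeds that of the first by a margin that is quadratic at the maximizer and linear at the endpoints. Then every sequence of codes that is second-order optimal for the first channel becomes second-order optimal for the second once $o(\sqrt n)$ information bits are removed at random. If the first channel is a binary symmetric channel, this holds for every binary-input symmetric channel of the same capacity. No other binary-input symmetric channel has this property.
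\end{abstract}

%***********************************************************
\section{Background}

Let $I_W$ be the information rate function of a discrete memoryless channel $W$, let $C$ be its maximum, and let $p^\Pi$ be the maximizer closest to an input distribution $p$. Cao and Tomamichel~\cite{CT} gave a complete proof that $I_W(p)\leq C-\alpha\|p-p^\Pi\|_2^2$ near the maximizers; see~\cite{CN} for explicit constants. In proofs of the normal approximation~\cite{Strassen,PPV}, this inequality confines the compositions that an optimal code can use. We ask what the decay of $I_W$ says about the code as a whole.

A \emph{binary-input memoryless symmetric (BMS) channel} draws a random reliability $r\in[0,1]$ and maps the input $x\in\{\pm1\}$ to $Y=rx$ with probability $(1+r)/2$ and to $Y=-rx$ otherwise. Thus $W(dy|x)=(1+xy)\,q(dy)$ for a symmetric law $q$. A constant $r$ gives the binary symmetric channel (BSC), and $r\in\{0,1\}$ gives the erasure channel (BEC). We identify an input distribution with its mean $m\in[-1,1]$. In natural units,
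\begin{equation}
I_W(m)=C-D_W(m),\qquad D_W(m)\defeq\E\,\varphi(mr),\qquad \varphi(u)\defeq\tfrac{1+u}{2}\log(1+u)+\tfrac{1-u}{2}\log(1-u),
\end{equation}
and $C=D_W(1)$. We always assume $0<C<\log2$. The dispersion $V(W)\defeq\Var\log(1+XY)$ is then positive. We call $W$ \emph{regular} if $r=r_a\in(0,1)$ is determined by a random label $a$ with finitely many values. The label is regarded as part of the output.

Let $\set C_n$ be a list of $M$ words in $\{\pm1\}^n$, and let $\epsilon(\set C_n,W)$ be its average error probability under the best decoder. Throughout, for a fixed $\rho\in\mathbb R$,
\begin{equation}\label{eq:size}
\log M=nC+\rho\sqrt n+o(\sqrt n).
\end{equation}
The smallest possible limit of $\epsilon(\set C_n,W)$ is $\Phi(\rho/\sqrt{V(W)})$, where $\Phi$ is the standard normal distribution function~\cite{Strassen,Hayashi,PPV}. We call $\set C_n$ \emph{optimal for $W$} if it attains this limit. Given $a_n=o(\sqrt n)$, we write $\set C_n'$ for a uniformly random subcode of size $\lceil Me^{-a_n}\rceil$. It still satisfies~\eqref{eq:size}.

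\begin{theorem}\label{thm:main}
Let $W$ and $W'$ be regular BMS channels of capacity $C$ such that, for some $\alpha>0$,
\begin{equation}\label{eq:margin}
I_{W'}(m)\geq I_W(m)+\alpha\, m^2(1-m^2)\qquad\text{for all }m\in[-1,1].
\end{equation}
If $\set C_n$ is optimal for $W$, then there is a sequence $a_n=o(\sqrt n)$ such that
\begin{equation}\label{eq:goal}
\epsilon(\set C_n',W')\to\Phi\big(\rho/\sqrt{V(W')}\big)\qquad\text{in probability.}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:bsc}
If $\set C_n$ is optimal for the BSC of capacity $C$, then there is a single sequence $a_n=o(\sqrt n)$ such that~\eqref{eq:goal} holds for every BMS channel $W'$ of capacity $C$.
\end{theorem}

The codes need not be linear or have any symmetry. For example, at capacity one half bit, take any optimal codes with limiting error probability $0.1$ on the BSC. After the removal of $o(\sqrt n)$ bits, their limiting error probability on the BEC is about $0.008$, and they are also optimal for the binary-input Gaussian channel. Section~\ref{sec:necessity} shows that $I_{W'}\geq I_W$ is necessary for such a transfer. We leave open the case where $I_{W'}\geq I_W$ holds without a margin, and whether one can take $a_n=0$.

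Earlier results do not determine the coefficient of $\sqrt n$. Shamai and Verd\'u~\cite{SV} studied the statistics of capacity-achieving codes. Polyanskiy and Verd\'u~\cite{PV} and Liu, van Handel and Verd\'u~\cite{LvHV} obtained, under maximal error, the bound $D(P_{Y^n}\|q^n)\leq nC-\log M+O(\sqrt n)$. The ordering $I_{W'}\geq I_W$ is the ``more capable'' order of K\"orner and Marton~\cite{KM}. It passes to product channels, and the BSC is its least element at a given capacity by a lemma of Wyner and Ziv~\cite{WZ}. The closest result to ours is due to \c{S}a\c{s}o\u{g}lu~\cite{Sasoglu}, who combined these facts with Fano's inequality: codes with error probability $o(1/n)$ on the BSC are reliable on the other channels of the same capacity. For a transfer from the BEC to the BSC, at a loss in rate, see~\cite{HSS}.

To see why the ordering alone is not enough, let $\psi(u,v)$ be the expected positive part of a normal variable with mean $u$ and variance $v$. Optimality for $W$ essentially means that
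\[
nC-I(X^n;Y^n)=\sqrt n\,\psi(-\rho,V(W))+o(\sqrt n).
\]
The ordering gives the same upper bound for $W'$, whereas we need the bound with $V(W')$ in place of $V(W)$. The two differ at order $\sqrt n$. In the example above, the dispersions are $0.89$ and $0.25$ squared bits.

%***********************************************************
\section{A proof of the comparison theorem}\label{sec:proof}

From now on $J$ is the uniform message, and $X$ and $Y$ are the transmitted and received words. The noise variables $T_j\defeq X_jY_j$, together with their labels, are i.i.d.\ and independent of $J$. Denote their law by $\nu$. The density of $Y$ with respect to $q^n$ is
\[
f(y)\defeq\frac1M\sum_{x\in\set C_n}\prod_{j=1}^n(1+x_jy_j).
\]
This function does not depend on the channel. Erasing $y_j$ means setting it to $0$, which has the same effect on $f$ as averaging $y_j$ over $q$. Define
\[
\ell\defeq\log f(Y),\qquad G\defeq\sum_j\log(1+T_j)-\log M,\qquad h\defeq\ell-G,\qquad \zeta\defeq\min\{\ell,h\}=\ell-G^+ .
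\]
Here $e^{-h}$ is the posterior probability of the true message, so $h\geq0$. Since $\P(\ell<-u)\leq e^{-u}$, we have $\E\zeta^-=\E\ell^-\leq1$. By the central limit theorem,
\begin{equation}\label{eq:F}
0\leq F(W)\defeq\E\ell=nC-I(X;Y)=\sqrt n\,\psi(-\rho,V(W))+\E\zeta+o(\sqrt n).
\end{equation}
The remainder is uniform over BMS channels of capacity $C$, because $\E|\log(1+T_j)|^3$ is uniformly bounded. We call $\zeta$ the \emph{excess}, and we call the codes \emph{excess-free} on $W$ if $\zeta=o_P(\sqrt n)$. The proof has the following steps.
\begin{enumerate}
\item Optimality is reduced to being excess-free (Lemma~\ref{lem:basic}).
\item We move from $W$ to $W'$ in small steps. If the codes are excess-free before a step, the ordering gives Gaussian tail bounds for $\ell$ and $h$ after it (Lemmas~\ref{lem:compare} and~\ref{lem:tails}).
\item The margin in~\eqref{eq:margin} forces almost every bit to be either known or unbiased, given the other outputs. The set of known bits can then be approximated using a bounded amount of information about the noise (Lemmas~\ref{lem:known} and~\ref{lem:info}).
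\item If there were an excess, it could be preserved by shifting the noise on the known bits only, or on the unknown bits only. Such a shift is too likely to be consistent with the bounds of Step 2) (Lemmas~\ref{lem:erase} and~\ref{lem:step}).
\end{enumerate}

Unless they are called fixed, channels may depend on $n$. Regularity then means that the label set is fixed and that the label probabilities, $r_a$ and $1-r_a$ are bounded away from $0$. The letter $K$ denotes constants independent of $n$ that may change from line to line. On a regular channel, changing one output changes $\zeta$ by at most $K$. The Efron--Stein inequality therefore gives
\begin{equation}\label{eq:var}
\E[\zeta^2|J]^{1/2}\leq\E\big[|\zeta|\,\big|\,J\big]+K\sqrt n .
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Codes that are optimal for a fixed regular channel are excess-free on it.
\item[(b)] Deleting a fraction $o(1)$ of the messages changes $\zeta$ by $o_P(1)$ on any channel. If the codes are excess-free on a regular channel, then some such deletion achieves $\E|\zeta|=o(\sqrt n)$ on that channel.
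\item[(c)] If $a_n\to\infty$, $a_n=o(\sqrt n)$ and $\P(\zeta>a_n/2)\to0$ on a fixed BMS channel $W'$ of capacity $C$, then~\eqref{eq:goal} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a\defeq n^{1/4}$. For any decoder, summing over the decoding regions gives
\begin{equation}\label{eq:oneshot}
\P(\text{correct},\,G<-a)\leq e^{-a},\qquad \P(\text{correct},\,h>a)\leq e^{-a}.
\end{equation}

(a) The events $\{\text{correct}\}$ and $\{G\geq-a\}$ have the same limiting probability. By~\eqref{eq:oneshot} they agree up to probability $o(1)$, and $\P(G\geq0,h>a)\to0$. This handles the event $\{G\geq0\}$, on which $\zeta=h$.

Fix $u,\eta>0$. Obtain $Y'$ from $Y$ by flipping signs independently with a probability of order $n^{-1/2}$, chosen so that $G(Y')=G(Y)-u\sqrt n+o_P(\sqrt n)$. These flips preserve $q^n$, so $\E[f(Y')/f(Y)]=1$. Hence $\ell(Y')\leq\ell(Y)+a$ with high probability. If $G(Y')/\sqrt n\in[\eta-u,2\eta-u]$, then, outside an event of probability $o(1)$, we have $0\leq G(Y)\leq3\eta\sqrt n$ and $h(Y)\leq a$. Thus
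\[
\P\big(G(Y')/\sqrt n\in[\eta-u,2\eta-u],\ \ell(Y')>4\eta\sqrt n\big)\to0 .
\]
The law of $(J,Y)$ has bounded $\chi^2$-divergence from that of $(J,Y')$, so the same holds for $Y$. Taking $u=2\eta,3\eta,\ldots$ and using the tightness of $G/\sqrt n$, we get $\P(G<0,\ell>4\eta\sqrt n)\to0$.

(b) For a retained message, the deletion changes $G$ by $o(1)$. It decreases $h$ by $-\log\P(J\text{ is retained}|Y)$, which is nonnegative and $o_P(1)$. If the codes are excess-free, there is $\eta_n\to0$ such that all but a fraction $o(1)$ of the messages satisfy $\P(|\zeta|>\eta_n\sqrt n\,|\,J)\leq\eta_n$. For these messages, the Cauchy--Schwarz inequality and~\eqref{eq:var} give $\E[|\zeta|\,|\,J]=o(\sqrt n)$ uniformly. Delete the others. This increases $\zeta$ by at most $o(1)$, and $\E\zeta^-\leq1$ holds for every code.

(c) At most $e^h$ messages are as likely as the true one. Given that the true message belongs to $\set C_n'$, any other belongs to it with probability at most $2e^{-a_n}$. Hence
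\[
\E\,\epsilon(\set C_n',W')\leq\P(h>a_n/2)+2e^{-a_n/2}\leq\P(G<0)+o(1)=\Phi\big(\rho/\sqrt{V(W')}\big)+o(1).
\]
By~\eqref{eq:oneshot}, the matching lower bound holds uniformly over all codes of this size.
\end{proof}

The next identity is a form of the generalized area theorem~\cite{MMRU}. Let $m_j\defeq\E[X_j|Y_{-j}]$, where $Y_{-j}$ omits the $j$th output.

\begin{lemma}\label{lem:compare}
Let $W$ and $W'$ be BMS channels. Let $W_\theta$ use $W'$ with probability $\theta$ and $W$ otherwise, revealing its choice. Then
\begin{equation}\label{eq:area}
-\frac{d}{d\theta}F(W_\theta)=\sum_j\E_{W_\theta}\big[D_W(m_j)-D_{W'}(m_j)\big].
\end{equation}
In particular, $D_{W'}\leq D_W$ implies $F(W')\leq F(W)$. If, in addition, both channels have capacity $C$, $W$ is regular, and the codes are excess-free on $W$, then for every $c>0$,
\begin{equation}\label{eq:soft}
\P_{W'}(\zeta>c\sqrt n)\leq c^{-1}|V(W)-V(W')|^{1/2}+o(1).
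\end{equation}
\end{lemma}

\begin{proof}
We can write $\ell$ as a function of $Y_{-j}$ plus $\log(1+m_jY_j)$. Given $Y_{-j}$, the last term has mean $D_W(m_j)$ or $D_{W'}(m_j)$, according to the channel used at position $j$. Differentiating one position at a time gives~\eqref{eq:area}. For~\eqref{eq:soft}, delete messages as in Lemma~\ref{lem:basic}(b) and insert~\eqref{eq:F} into $F(W')\leq F(W)$. Then use $|\psi(u,v)-\psi(u,v')|\leq|v-v'|^{1/2}$ and Markov's inequality.
\end{proof}

For a regular channel and $t>0$, we define two perturbed laws. Under $\P^-$, each output is erased with probability $t/(C\sqrt n)$. Under $\P^+$, the noise law is
\[
\nu^+\defeq\nu\cdot\Big(1+\frac{t\,(\log(1+T)-C)}{V\sqrt n}\Big),
\]
where $V$ is the dispersion of the channel. In both cases $\ell$ and $h$ remain the same functions of $(X,Y)$.

\begin{lemma}\label{lem:tails}
Let $W^{(0)}$ and $W^{(1)}$ be regular with capacity $C$, and let $D_{W^{(0)}}(m)-D_{W^{(1)}}(m)\geq\alpha' m^2(1-m^2)$ for a constant $\alpha'>0$. Suppose that $V(W^{(0)})\to v_0$ and that $\E|\zeta|=o(\sqrt n)$ on $W^{(0)}$. Then the perturbations of $W^{(1)}$ satisfy, for every $c>0$ and as $t\to\infty$,
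\begin{equation}\label{eq:tails}
\limsup_{n}\,\max\big\{\P^-(\ell\geq c\sqrt n),\ \P^+(h\geq c\sqrt n)\big\}\leq\exp\big(-t^2/(2v_0)+O(t)\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$. The law $\P^\pm$ describes a BMS channel $\tilde W^{(1)}$ of capacity $C\pm t/\sqrt n+O(1/n)$. Multiply the reliabilities of $W^{(0)}$ by a common factor $1+O(n^{-1/2})$ to obtain a channel $\tilde W^{(0)}$ of exactly the same capacity. The function
\[
(D_{\tilde W^{(0)}}-D_{\tilde W^{(1)}})-(D_{W^{(0)}}-D_{W^{(1)}})
\]
is even, vanishes at $0$ and $\pm1$, and has $C^2$ norm $O(n^{-1/2})$. It is therefore $O(n^{-1/2})\,m^2(1-m^2)$, and the margin absorbs it. By Lemma~\ref{lem:compare}, $F(\tilde W^{(1)})\leq F(\tilde W^{(0)})$ for large $n$.

Identify the outputs of $\tilde W^{(0)}$ and $W^{(0)}$ by label and sign, and compute $\ell$, $G$ and $\zeta$ with the reliabilities of $W^{(0)}$. Let $\tilde\E$ denote expectation under $\tilde W^{(0)}$. The likelihood ratio $\Lambda$ of the two noise vectors is independent of $J$, and $\E\Lambda^4=O(1)$. By~\eqref{eq:var}, for every $u>0$,
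\[
\tilde\E|\zeta|\leq u\,\E|\zeta|+\E\big[\Lambda^2\one_{\Lambda>u}\big]^{1/2}\big(\E|\zeta|+K\sqrt n\big).
\]
Hence $\tilde\E|\zeta|=o(\sqrt n)$. The difference $F(\tilde W^{(0)})-\tilde\E\ell$ is the divergence between the two output laws, which is $O(1)$. Also $\tilde\E\log(1+T_j)=C\pm t/\sqrt n+O(1/n)$. Since $\ell=G^++\zeta$, we obtain
\[
F(\tilde W^{(1)})\leq F(\tilde W^{(0)})=\sqrt n\,\psi(\pm t-\rho,v_0)+o(\sqrt n).
\]
With the minus sign, the left side equals $\E^-\ell$. With the plus sign, we use $H^+(J|Y)=\log M-nC-t\sqrt n+F(\tilde W^{(1)})+O(1)$ and $\psi(u,v)-u=\psi(-u,v)$ to get
\[
\E^+h\leq H^+(J|Y)+nD(\nu^+\|\nu)\leq\sqrt n\,\psi(\rho-t,v_0)+o(\sqrt n).
\]
Markov's inequality and the Gaussian tail bound give~\eqref{eq:tails}.
\end{proof}

We turn to Step 3). In the next three lemmas, the channel is regular and
\begin{equation}\label{eq:polar}
\sum_j\E\big[m_j^2(1-m_j^2)\big]\leq K\sqrt n .
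\end{equation}
Let $\mu_j\defeq\E[X_j|Y]$, so that $\artanh\mu_j=\artanh m_j+\artanh Y_j$. Changing one output multiplies the posterior by a density that is bounded above and below. Hence there is a constant $L\geq1$ that bounds both $|\artanh Y_j|$ and the change in $\artanh\mu_j$ caused by changing one output.

Fix an odd, nondecreasing Lipschitz function $\chi$ on $[-1,1]$ that is $0$ on $[0,\tanh3L]$ and $1$ on $[\tanh4L,1]$. With $\vartheta$ uniform on $(0,1)$ and independent of everything else, set
\[
\kappa_j\defeq\chi(\mu_j),\qquad S\defeq\{j:|\kappa_j|>\vartheta\},\qquad \hat X_j\defeq\operatorname{sign}(\kappa_j)\one_{j\in S}.
\]
We think of $S$ as the set of known bits. Call $j$ \emph{active} if $2L\leq|\artanh\mu_j|\leq5L$. If $j$ is not active, then $\kappa_j\in\{0,\pm1\}$, and no change of a single output alters $\kappa_j$.

Fix an output letter $z_0$. For a function $g$ of the output word, let $\partial_{i,z}g(y)\defeq g(y^{i\to z})-g(y^{i\to z_0})$, where $y^{i\to z}$ has $z$ in position $i$. Let $\nabla g$ be the row vector of these differences, and $|\nabla g|$ its Euclidean norm.

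\begin{lemma}\label{lem:known}
We have
\begin{equation}\label{eq:known}
\E\sum_{j\notin S}m_j^2+\E\sum_{j\in S}(1-X_j\mu_j)+\sum_j\P(j\text{ is active})\leq K\sqrt n .
\end{equation}
For every $\delta\in(0,1)$ there is a set $\set M$ of output words such that, with $K$ independent of $\delta$,
\begin{equation}\label{eq:grad}
\P(\set M)\leq\frac{K}{\delta^4\sqrt n},\qquad\sum_j\E|\nabla\kappa_j|\leq Kn,\qquad\sum_j\E\big[|\nabla\kappa_j|\one_{\set M^c}\big]\leq K\delta n .
\end{equation}
\end{lemma}

\begin{proof}
If $j\notin S$, then $|m_j|\leq\tanh5L$. If $j\in S$, then $|m_j|\geq\tanh2L$, and $\E[1-X_j\mu_j|Y]=1-\mu_j^2\leq K(1-m_j^2)$. If $j$ is active, then $\tanh L\leq|m_j|\leq\tanh6L$. Thus~\eqref{eq:known} follows from~\eqref{eq:polar}.

Let $\Gamma$ be the posterior covariance matrix of $X$. Changing $Y_i$ multiplies the posterior by a density that is affine in $X_i$, and so changes $\mu_j$ by $\Gamma_{ij}$ times the slope of this density. The slope is bounded, whence
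\begin{equation}\label{eq:row}
|\nabla\kappa_j|^2\leq K\one_{j\text{ is active}}\sum_i\Gamma_{ij}^2 .
\end{equation}
For a sign flip the slope is also bounded away from $0$. Let $i\neq j$, and let $m_j'$ be the value of $m_j$ after $Y_i$ is flipped. Since $|\artanh m_j-\artanh m_j'|\leq L$,
\[
\Gamma_{ij}^2\leq K(m_j-m_j')^2\leq K\big[m_j^2(1-m_j^2)+m_j'^2(1-m_j'^2)\big].
\]
For the last inequality, note that either both $|m_j|$ and $|m_j'|$ are at most $\tanh2L$, or both are at least $\tanh L$ and the signs agree. The flipped word has a bounded density with respect to the law of $Y$. Hence~\eqref{eq:polar} gives $\E\|\Gamma\|_F^2\leq Kn^{3/2}$ for the Frobenius norm.

Take $\set M\defeq\{\|\Gamma\|_F>\delta^2n\}$. We always have $\sum_i\Gamma_{ij}^2\leq n$. Off $\set M$ we have $\sum_i\Gamma_{ij}^2\leq\|\Gamma\|_{\rm op}\Gamma_{jj}\leq\delta^2n$, because $\Gamma$ is positive semidefinite. Now~\eqref{eq:grad} follows from Markov's inequality, \eqref{eq:known} and~\eqref{eq:row}.
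\end{proof}

The next lemma is the central one. Its first step is a semigroup argument in the style of Ledoux~\cite{Ledoux}. Describing a random vector through a Gaussian channel is in the spirit of Eldan~\cite{Eldan} and El Alaoui and Montanari~\cite{EM}.

\begin{lemma}\label{lem:info}
For every $\eta>0$ and all large $n$, there is a random set $A\subseteq\{1,\ldots,n\}$, generated from $(J,Y)$ independently of $\vartheta$, such that $\E|A\triangle S|\leq\eta n$ and $I(Y;A|J)\leq K_\eta$.
\end{lemma}

\begin{proof}
We argue conditionally on $J$, and all expectations include a final average over $J$. The outputs are then independent, and their point masses are bounded below.

Firstly, we smooth $\kappa=(\kappa_j)_j$. For $0<s\leq1$, let $P_s$ be the operator that resamples each output independently with probability $1-e^{-s}$. Then $\partial_{i,z}P_s=e^{-s}P_s\partial_{i,z}$. Let $Y'$ be resampled from a fixed word. Each value of $Y_i'$ has probability at least $s/K$, so
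\begin{equation}\label{eq:reverse}
|\nabla P_s\kappa_j|^2\leq\frac Ks\sum_i\Var\E[\kappa_j(Y')|Y_i']\leq\frac Ks\Var\kappa_j(Y')\leq\frac Ks .
\end{equation}
Let $g\defeq P_s\kappa$, and let $\Cov_i$ denote covariance in the $i$th output alone. Since $P_s$ is self-adjoint with spectrum in $[0,1]$,
\begin{equation}\label{eq:smooth}
\E\|\kappa-g\|^2\leq\E\langle\kappa,\kappa-g\rangle=\int_0^s\sum_{i,j}\E\Cov_i(\kappa_j,P_u\kappa_j)\,du\leq K\sqrt s\sum_j\E|\nabla\kappa_j|\leq K\sqrt s\,n .
\end{equation}

Secondly, we split the matrix $\nabla g$, whose rows are $\nabla g_j$. Take $\set M$ from Lemma~\ref{lem:known} and a polynomial $p$ with $|\chi-p|\leq\delta^5$ on $[-1,1]$. The number $\mu_j(Y^{i\to z})$ is the inner product of $X_j$ with a bounded density in $L^2$ of the posterior. Taking tensor powers, we can write $p(\mu_j(Y^{i\to z}))=\langle u_{i,z},w_j\rangle$ with vectors of norm at most $K_\delta$. The matrix $\nabla p(\mu)$ therefore has nuclear norm $\|\nabla p(\mu)\|_*\leq K_\delta n$. Write
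\[
\nabla\kappa=\one_{\set M}\nabla p(\mu)+\big[\one_{\set M}\nabla(\chi-p)(\mu)+\one_{\set M^c}\nabla\kappa\big],
\]
and apply $e^{-s}P_s$ to both terms. By~\eqref{eq:grad} and Jensen's inequality, this gives $\nabla g=\Xi'+\Xi''$ with $\E\|\Xi'\|_*\leq K_\delta\sqrt n$ and $\sum_j\E|\Xi''_j|\leq K\delta n$. Obtain $\Xi_1$ from $\Xi'$ by zeroing the rows $j$ with $|\Xi''_j|>1$, and put $\Xi_2\defeq\nabla g-\Xi_1$. By~\eqref{eq:reverse}, the $j$th row of $\Xi_2$ has squared norm at most $(K/s)|\Xi''_j|$. Thus
\begin{equation}\label{eq:split}
\E\|\Xi_1\|_*\leq K_\delta\sqrt n,\qquad\E\|\Xi_2\|_F^2\leq K\delta n/s .
\end{equation}

Thirdly, let $U$ be $g(Y)$ plus independent Gaussian noise of covariance $(n/k)\,\mathrm{Id}$. Partition the positions into $N$ blocks. By the chain rule and independence,
\[
I(Y;U|J)\leq\sum_{\text{blocks }\set I}I(Y_{\set I};U|Y_{\set I^c},J).
\]
Given $Y_{\set I^c}$, decompose $g$ orthogonally into its mean, a sum of functions of single outputs in $\set I$, and a remainder $g^{\set I}$. Let $\bar\Xi_1$ and $\bar\Xi_2$ be the conditional means of the columns of $\Xi_1$ and $\Xi_2$ that belong to $\set I$. The middle term is $\bar\Xi_1+\bar\Xi_2$ applied to the centered indicators of the events $\{Y_i=z\}$, whose covariance is at most $\mathrm{Id}$. So the conditional covariance of $g$ satisfies
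\[
\Cov g\preceq2\bar\Xi_1\bar\Xi_1^{\mathsf T}+2\bar\Xi_2\bar\Xi_2^{\mathsf T}+\Cov g^{\set I}.
\]
We use $\log\det(\mathrm{Id}+Q+Q')\leq\log\det(\mathrm{Id}+Q)+\tr Q'$ for $Q,Q'\succeq0$, and $\log(1+x^2)\leq2x$ for $x\geq0$. The contribution of the block is then at most the expectation of
\[
\tfrac12\log\det\Big(\mathrm{Id}+\frac kn\Cov g\Big)\leq\sqrt{\frac{2k}{n}}\,\|\bar\Xi_1\|_*+\frac kn\|\bar\Xi_2\|_F^2+\frac{k}{2n}\tr\Cov g^{\set I}.
\]
In terms of the Hoeffding decomposition $\kappa=\sum_{\set D}\kappa^{\set D}$, we have $g=\sum_{\set D}e^{-s|\set D|}\kappa^{\set D}$, and $g^{\set I}$ collects the terms with $|\set D\cap\set I|\geq2$. Assign the positions to blocks independently and uniformly. The expected number of blocks that meet $\set D$ at least twice is at most $|\set D|^2/N$. Hence the average of $\sum_{\set I}\E\|g^{\set I}\|^2$ over partitions is at most $n/(Ns^2)$. Together with~\eqref{eq:split},
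\begin{equation}\label{eq:I}
I(Y;U|J)\leq k\Big(\frac{K_\delta N}{\sqrt k}+\frac{K\delta}{s}+\frac1{Ns^2}\Big).
\end{equation}

Finally, let $\hat g\defeq\E[g|U,J]$. The mutual information across a Gaussian channel is half the integral of the minimum mean-square error over the signal-to-noise ratio, and this error is nonincreasing~\cite{GSV}. Hence $\E\|g-\hat g\|^2\leq(2n/k)\,I(Y;U|J)$. Choose $s$, $\delta$, $N$ and $k$ in this order, independently of $n$, so that~\eqref{eq:smooth} and~\eqref{eq:I} give $\E\|\kappa-\hat g\|^2\leq\eta n/5$. Put $A\defeq\{j:|\hat g_j|>1/2\}$. Every $j\in A\triangle S$ is active or satisfies $|\kappa_j-\hat g_j|\geq1/2$. Thus $\E|A\triangle S|\leq4\eta n/5+K\sqrt n$, and~\eqref{eq:I} bounds $I(Y;A|J)$.
\end{proof}

For Step 4), we first show that unknown bits can be erased at almost no cost in $\ell$.

\begin{lemma}\label{lem:erase}
Fix $b_1,b_2>0$. Independently of everything else, put each position in $R_1$ with probability $b_1/\sqrt n$, in $R_2$ with probability $b_2/\sqrt n$, and otherwise in neither. Obtain $Z$ from $Y$ by erasing the positions in $R_1\setminus S$ and giving $Y_j$ the sign $\hat X_j$ for $j\in R_2\cap S$. If all reliabilities are at least $r_-$, then
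\[
\ell(Z)\geq\ell(Y)+r_-\big|\{j\in R_2\cap S:\hat X_jY_j<0\}\big|-o_P(\sqrt n).
\]
\end{lemma}

\begin{proof}
Let $Y^\circ$ be the word after the sign changes and before the erasures. The ratio $f(Y^\circ)/f(Y)$ is the posterior mean of $\prod_j(1+X_jY_j^\circ)/(1+X_jY_j)$. By Jensen's inequality, $\ell(Y^\circ)-\ell(Y)$ is at least the sum of $2|\mu_j|\artanh|Y_j|$ over the changed positions. Each term is at least $r_-$.

Let $B\defeq R_1\setminus S$ and $\set U\defeq(\vartheta,R_1,R_2,\hat X_{R_1\cup R_2},Y_{B^c})$. Then $\set U$ determines $B$ and $Z$. Let $\varrho$ be the conditional density of $Y_B$ given $\set U$ with respect to $q^B$. Since erasing is averaging, $\E[f(Y^\circ)/\varrho\,|\,\set U]\leq f(Z)$. Hence $\ell(Z)\geq\ell(Y^\circ)-\log\varrho-O_P(1)$. As $\E(\log\varrho)^-\leq1$, it remains to prove $\E\log\varrho=o(\sqrt n)$.

By the chain rule and convexity,
\[
\E\log\varrho\leq\E\sum_{i\in B}D\big(P_{Y_i|\set U,Y_{B\setminus\{i\}}}\big\|q\big).
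\]
The conditioning in the $i$th term is on $(\vartheta,R_1,R_2,Y_{-i})$ and $\hat X_{R_1\cup R_2}$. Call $i$ \emph{stable} if, given the former, the latter is the same for all values of $Y_i$. For stable $i$ the conditional law is $(1+m_iy)\,q(dy)$, and the divergence is at most $m_i^2$. By~\eqref{eq:known}, these terms contribute $O(1)$. Every other term is at most $K$.

If $i$ is unstable, then $Y\in\set M$, or $i$ is active, or $Y\notin\set M$ and a change of $Y_i$ alters $\hat X_j$ for some $j\in R_1\cup R_2$ with $j\neq i$. For a given change, the probability over $\vartheta$ that $\hat X_j$ is altered is at most the absolute change in $\kappa_j$. By the Cauchy--Schwarz inequality in $i$ and Lemma~\ref{lem:known}, the expected number of unstable $i\in R_1$ is at most
\[
\frac{K}{\sqrt n}\Big(n\P(\set M)+\sqrt n+\sum_j\E\big[|\nabla\kappa_j|\one_{\set M^c}\big]\Big)\leq K_\delta+K\delta\sqrt n .
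\]
Since $\delta$ is arbitrary, this is $o(\sqrt n)$.
\end{proof}

\begin{lemma}\label{lem:step}
Given $C$ and $0<r_-\leq r_+<1$, there is $\beta_0\in(0,1)$ with the following property. Let $W^{(0)}$ and $W^{(1)}$ be as in Lemma~\ref{lem:tails}, with all reliabilities in $[r_-,r_+]$. Suppose that~\eqref{eq:polar} holds on $W^{(1)}$ and that $V(W^{(1)})\to v_1>(1-\beta_0)v_0$. Then the codes are excess-free on $W^{(1)}$.
\end{lemma}

\begin{proof}
Set
\[
\lambda\defeq\log\frac{1+r_+}{1-r_+},\qquad K_1\defeq\frac{8\lambda}{Cr_-(1-r_+)},\qquad\beta_0\defeq\min\Big\{\frac12,\frac1{2K_1^2\lambda^2}\Big\}.
\]
Changing or erasing one output changes $\ell$ by at most $\lambda$, and $v_0\leq\lambda^2$.

Suppose that, for some $c>0$, the probability of $\{\zeta\geq2c\sqrt n\}$ on $W^{(1)}$ is bounded below along a subsequence. Along a further subsequence, the law of $|S|/n$ restricted to this event converges weakly to a nonzero measure on $[0,1]$. Let $\beta$ be a point of its support in $(0,1)$ if there is one, and an atom in $\{0,1\}$ otherwise.

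Firstly, we claim that for every $\eta>0$ there are $c_0>0$ and a random set $A$, with $(J,A)$ \emph{independent of the noise}, such that the event
\[
\set E\defeq\big\{\zeta\geq2c\sqrt n,\ \ |A\triangle S|\leq\eta n+o(n),\ \ \big||A|/n-\beta\big|\leq\eta\big\}
\]
has probability at least $c_0$ for large $n$. If $\beta\in\{0,1\}$, take $A$ empty or full; in this case we may and do take $\eta=0$. Otherwise, Lemma~\ref{lem:info} with a sufficiently small parameter gives a set $A$, dependent on the noise, for which $\P(\set E)\geq c_1>0$ and $I(Y;A|J)\leq K_\eta$. Redraw $A$ from its conditional law given $J$ alone. By data processing, $\set E$ then has probability at least $c_0\defeq\exp(-(K_\eta+\log2)/c_1)$.

Secondly, we record a change of measure. In each case below, we modify $Y$ position by position, using $X$ and $A$, to get a word $Y'$. Given $(J,A)$, the law of $Y'$ is a product whose factors have densities $1+O(n^{-1/2})$ with respect to those of $\P^-$ or $\P^+$. Suppose that the $\chi^2$-divergences of the factors sum to at most $\sigma^2+o(1)$ whenever $||A|/n-\beta|\leq\eta$. For such $A$, the log-likelihood ratio has mean at most $\sigma^2/2+o(1)$ and variance at most $\sigma^2+o(1)$. By Chebyshev's inequality, if $(J,Y')\in\set F$ holds on $\set E$ up to probability $o(1)$, then
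\begin{equation}\label{eq:lower}
\liminf_n\P^\pm(\set F)\geq\tfrac12c_0\exp\big(-\sigma^2/2-2\sigma/\sqrt{c_0}\big).
\end{equation}
We will achieve $\sigma^2=\gamma t^2$ with $0<\gamma<1/v_0$ for one of the two events in~\eqref{eq:tails}. The numbers $\gamma$ and $\eta$, and hence $c_0$, will not depend on $t$. Then~\eqref{eq:lower} contradicts~\eqref{eq:tails} for large $t$.

Thirdly, suppose that $\beta\leq\beta_0$. Take $R_1$, $R_2$ and $Z$ as in Lemma~\ref{lem:erase}, with $b_1=t/C$ and $b_2=K_1t$. Obtain $Y'$ from $Y$ by erasing all of $R_1$ and giving $Y_j$ the sign $X_j$ for $j\in R_2\cap A$. The words $Y'$ and $Z$ differ only on $R_1\cap S$, on $R_2\cap(A\triangle S)$, and at those $j\in R_2\cap S$ with $\hat X_j\neq X_j$. By~\eqref{eq:known}, the last set has expected size $O(1)$. Since $A$ is independent of the noise and $\P(T_j<0)\geq(1-r_+)/2$, the law of large numbers and Lemma~\ref{lem:erase} give, on $\set E$,
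\begin{align*}
\frac{\ell(Y')-\ell(Y)}{\sqrt n}&\geq r_-b_2\Big[\frac{1-r_+}{2}(\beta-\eta)-\eta\Big]-\lambda b_2\eta-\lambda b_1(\beta+2\eta)-o_P(1)\\
&\geq t\Big(\frac{3\lambda\beta}{C}-K\eta\Big)-o_P(1).
\end{align*}
Choose $\eta\leq\beta/2$ so that the last bracket is nonnegative. Then $\ell(Y')\geq c\sqrt n$ on $\set E$, up to probability $o(1)$. The factors of the law of $Y'$ agree with those of $\P^-$ off $A$. On $A$, each has $\chi^2$-divergence at most $(1+o(1))b_2^2/n$. Since $(\beta+\eta)K_1^2\leq3/(4v_0)$, we can take $\gamma=3/(4v_0)$.

Finally, suppose that $\beta>\beta_0$. On $A$, couple $T_j$ with $T_j'\sim\nu^+$ by redrawing it, from a suitable law, on an independent event of probability at most $Kt/\sqrt n$. Off $A$, let $T_j'=-|T_j|$ with probability $\varepsilon t/\sqrt n$, and $T_j'=T_j$ otherwise. Put $Y_j'\defeq X_jT_j'$. The function
\[
h=\log\sum_{x\in\set C_n}\exp\Big(-\sum_j(1-x_jX_j)\artanh T_j\Big)
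\]
is convex in $(\artanh T_j)_j$. Therefore
\[
h(Y')-h(Y)\geq\sum_j(1-X_j\mu_j)(\artanh T_j-\artanh T_j').
\]
By~\eqref{eq:known}, the terms in $A\cap S$ contribute $O_P(1)$. On $\set E$, those in $A\setminus S$ contribute at least $-Kt\eta\sqrt n-o_P(\sqrt n)$. All terms off $A$ are nonnegative, and each sign changed outside $A\cup S$ contributes at least $c_2\defeq2r_-(1-\tanh4L)$. Since $\P(T_j>0)\geq1/2$, we obtain on $\set E$ that
\[
\frac{h(Y')-h(Y)}{\sqrt n}\geq t\Big(c_2\varepsilon\Big[\frac{1-\beta-\eta}{2}-\eta\Big]-K\eta\Big)-o_P(1).
\]
The factors of the law of $Y'$ agree with those of $\P^+$ on $A$. By the triangle inequality in $L^2(\nu)$, each factor off $A$ has $\chi^2$-divergence at most $(1+o(1))(v_1^{-1/2}+K\varepsilon)^2t^2/n$. Choose $\varepsilon>0$ so small that
\[
\gamma\defeq(1-\beta_0)(v_1^{-1/2}+K\varepsilon)^2<1/v_0 .
\]
Then choose $\eta\leq\beta-\beta_0$ so that the coefficient of $t$ above is nonnegative. Now $h(Y')\geq c\sqrt n$ on $\set E$, up to probability $o(1)$, and $\sigma^2=\gamma t^2$ is admissible. This gives the contradiction in the second case.
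\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basic}, it suffices to show that codes that are excess-free on $W$ are excess-free on $W'$. We prove this for regular channels that may depend on $n$, with $\alpha$ fixed.

Take $\beta_0$ for an interval that contains the reliabilities of both channels. The dispersion $V(W_\theta)$ is affine in $\theta$ and bounded away from $0$ and $\infty$. Let $\tau>0$ be so small that $V(W_{\theta'})\geq(1-\beta_0/2)V(W_\theta)$ whenever $|\theta-\theta'|\leq2\tau$.

Suppose that the codes are excess-free on $W_\theta$, where $\theta=0$ or $\tau\leq\theta\leq1-3\tau$. Delete messages as in Lemma~\ref{lem:basic}(b), so that $F(W_\theta)=O(\sqrt n)$. Integrate~\eqref{eq:area} and use~\eqref{eq:margin} and $F\geq0$. This shows that~\eqref{eq:polar} holds on $W_{\theta'}$ for some $\theta'\in[\theta+\tau,\theta+2\tau]$, which may depend on $n$. Along a subsequence on which the dispersions converge, Lemma~\ref{lem:step} applies with $\alpha'=\alpha\tau$. So the codes are excess-free on $W_{\theta'}$, and by Lemma~\ref{lem:basic}(b) we may restore the deleted messages.

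Starting from $\theta=0$, after at most $1/\tau$ steps we reach $\theta\in(1-3\tau,1-\tau]$. Then~\eqref{eq:soft} gives $\P_{W'}(\zeta>c\sqrt n)\leq K\sqrt\tau/c+o(1)$, with $K$ independent of $\tau$. Every subsequence has a further subsequence on which this holds, so it holds for the whole sequence. Letting $\tau\to0$ completes the proof.
\end{proof}

%***********************************************************
\section{Codes for the binary symmetric channel}\label{sec:bsc}

In this section $W$ is the BSC, and $W'$ may have erasures, noiseless outputs or a continuous output alphabet.

\begin{proof}[Proof of Theorem~\ref{thm:bsc}]
We reduce the claim to the previous section in three steps.
\begin{enumerate}
\item We need a quantitative form of the lemma of Wyner and Ziv~\cite{WZ}. Let $w\defeq\varphi(r)$ and $g_m(w)\defeq\varphi(mr)$, so that $D_{W'}(m)=\E g_m(w)$ and $\E w=C$. Since $\varphi'=\artanh$,
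\[
g_m'(w)=\frac{m\artanh(mr)}{\artanh r}=\sum_{k\geq0}\omega_k\,m^{2k+2},\qquad\omega_k\defeq\frac{r^{2k+1}}{(2k+1)\artanh r}.
\]
The derivative of this expression in $r$ is
\[
\frac2r\sum_{k<k'}\omega_k\omega_{k'}(k'-k)\big(m^{2k'+2}-m^{2k+2}\big)\leq-\frac2r\,\omega_0\omega_1\,m^2(1-m^2).
\]
Hence $g_m$ is concave, and strictly concave for $0<|m|<1$. Moreover, if $w$ stays in a fixed compact subinterval of $(0,\log2)$, then
\begin{equation}\label{eq:mgl}
D_W(m)-\E g_m(w)\geq K^{-1}\Var(w)\,m^2(1-m^2).
\end{equation}

\item Let $W'$ be any sequence of BMS channels of capacity $C$, and fix $N\geq2$. Represent $w$ as a nondecreasing function of a uniform variable on $[0,1]$. Let $\bar w_a$ be its mean on the $a$th of $N$ equal subintervals, and put $w_a\defeq(1-1/N)\bar w_a+C/N$. The channel $W''$ with equiprobable labels and reliabilities $\varphi^{-1}(w_a)$ is regular and has capacity $C$. By concavity, $D_{W'}\leq D_{W''}\leq D_W$. We have $\E|w-w_a|\leq(2\log2)/N$, and $V+C^2$ is the mean of a fixed continuous function of $w\in[0,\log2]$. Hence $|V(W')-V(W'')|\leq\varepsilon_N$, where $\varepsilon_N\to0$ does not depend on $W'$.

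\item The codes are excess-free on $W''$. To see this, pass to a subsequence on which $\Var(w_a)$ converges. If the limit is positive, then~\eqref{eq:mgl} gives the margin~\eqref{eq:margin}, and the proof of Theorem~\ref{thm:main} applies. If it is zero, then $V(W'')\to V(W)$, and~\eqref{eq:soft} applies. Using~\eqref{eq:soft} once more, we get $\P_{W'}(\zeta>c\sqrt n)\leq\sqrt{\varepsilon_N}/c+o(1)$.
\end{enumerate}
Since $N$ and the sequence $W'$ were arbitrary, $\sup_{W'}\P_{W'}(\zeta>c\sqrt n)\to0$ for every $c>0$. One sequence $a_n$ therefore satisfies the hypothesis of Lemma~\ref{lem:basic}(c) for all $W'$.
\end{proof}

For the BEC, the argument yields a statement about the codewords themselves. Up to $o(\sqrt n)$ in entropy, they look uniform on random sets of as many as $\log_2M$ positions.

\begin{corollary}
Let $\set C_n$ be optimal for the BSC. After a fraction $o(1)$ of the messages is deleted, the average $H_k$ of $H(X_{\set I})$ over all sets $\set I$ of $k$ positions satisfies $H_k=\min\{k\log2,\log M\}-o(\sqrt n)$, uniformly in $k$.
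\end{corollary}

\begin{proof}
Let $W'$ be the BEC. For each $N$, Step 3) and the proof of~\eqref{eq:soft} give a deletion after which $\E_{W'}\zeta\leq\sqrt{\varepsilon_Nn}+o(\sqrt n)$. Letting $N$ grow slowly, we get $\E_{W'}\zeta=o(\sqrt n)$. This expectation is the mean of $d(k)\defeq\min\{k\log2,\log M\}-H_k\geq0$, where $k$ is the binomial number of unerased positions. The increments of $d$ are at most $\log2$ in absolute value, and $\log_2M$ is within $O(\sqrt n)$ of the mean of $k$. Hence $d=o(\sqrt n)$ at the integers adjacent to $\log_2M$. Finally, $d$ is nondecreasing below $\log_2M$ and nonincreasing above it.
\end{proof}

%***********************************************************
\section{Necessity of the ordering}\label{sec:necessity}

\begin{theorem}
Let $W$ and $W'$ be fixed BMS channels of capacity $C$ with $I_{W'}(m)<I_W(m)$ for some $m$. Then there are optimal codes for $W$ all of whose subcodes of size $Me^{-o(n)}$ have error probability tending to $1$ on $W'$. In particular, the BSC is the only BMS channel with the property in Theorem~\ref{thm:bsc}.
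\end{theorem}

\begin{proof}
We use superposition coding~\cite{Cover}. Choose $R$ with $C-I_W(m)<R<C-I_{W'}(m)$, and draw $N=\lceil e^{nR}\rceil$ independent uniform words as centers. Each message picks a center $u$ uniformly, and its codeword is obtained by flipping each bit of $u$ with probability $(1-m)/2$. Let
\[
\imath_u(x,y)\defeq\sum_j\log\frac{1+x_jy_j}{1+mu_jy_j},\qquad a\defeq n^{1/4}.
\]
On $W$, decode to the unique message with $G>a$ and $\imath_u>\log(M/N)+a$. A wrong message with a different center passes the first test with probability at most $e^{-a}/M$. A wrong message has the same center with probability $1/N$, and it then passes the second test with probability at most $Ne^{-a}/M$. Since $I_W(m)>C-R$, the true message passes both tests with probability tending to $1-\Phi(\rho/\sqrt{V(W)})$.

Call a codeword typical if its relative distance from its center is within $n^{-1/4}$ of $(1-m)/2$. Count atypical codewords as errors, which costs $o(1)$, and replace them by typical ones while keeping the decoder. This gives optimal codes for $W$ with typical codewords only.

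On $W'$, every such codeword has $\imath_u=nI_{W'}(m)+o_P(n)$. For any subcode of size $M'$ and any $\delta>0$, the success probability is therefore at most $o(1)+Ne^{n(I_{W'}(m)+\delta)}/M'$. For small $\delta$ and $M'=Me^{-o(n)}$, this tends to $0$.

If $W$ is not a BSC, the strict concavity of $g_m$ shows that the hypothesis holds when $W'$ is the BSC.
\end{proof}

%***********************************************************
\end{document}
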